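# A Classification Rule for the Order of a Markov Process, and Its Exact Range

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study how to determine the order of a stationary ergodic process on a compact metric space from one trajectory, with a.s. finitely many errors. We assume only that the conditional densities given the past, with respect to a known nonatomic probability measure of full support, are bounded in $L^p$ by an unknown constant. No rule is correct for all Markov processes of this kind. For $p>1$ we construct a rule which a.s. overestimates the order only finitely often for every such process, and which finds the order for all positive continuous transition densities outside a set that is both meager and shy. On the $d$-dimensional torus, the same is possible for positive transition densities of order $r\ge2$ and Hölder–Zygmund smoothness $s>0$ if and only if
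$$s\le d\,\min(1/2,\;1-1/p).$$
For $p=\infty$ we give a necessary and sufficient condition for every Banach space of bounded transition densities that can approximate the continuous ones of the next lower order. Gaussian priors and nonlinear autoregressions on the circle are treated as applications.

**Keywords:** Hypothesis Testing, Markov Order, Prevalence, Grothendieck's Inequality.

**Mathematics Subject Classifications:** Primary: 62M02; Secondary: 62G10, 62G20.

## 1 Introduction

This paper concerns the determination of the order of a Markov process with a continuous state space. A guess is made after every observation, and we would like only finitely many guesses to be wrong. Three questions arise:

1. Can this be achieved for every process, when nothing is known about smoothness or mixing?
2. If not, is there a rule which eventually discards every spurious lag, for every process, and which finds the true order outside a negligible set of processes?
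3. For which models, and for which priors, does such a rule exist?

The asymmetric criterion in the second question goes back to Cover (1973), whose test for rationality of a mean is correct at every rational and at almost every irrational. Zeitouni and Kulkarni (1993) carried it over to sets of probability measures, with a prior $G$ in place of Lebesgue measure. Their rule applies to countable unions of weakly closed sets, which also govern the theory without exceptional sets of Dembo and Peres (1994).

Section 4 of the Zeitouni–Kulkarni report proposes a positive answer to the first question. That argument takes the processes of order at most $k$ to form a weakly closed set. On a continuous state space this fails for $k\ge1$, and we shall see that the conclusion fails too. Their results for i.i.d. observations are not affected.

For finite and countable alphabets the order can always be found; see Csiszár and Shields (2000) and Morvai and Weiss (2005a). For continuous states, Ye, Zhu and Zhu (2024) obtain consistency under geometric ergodicity and rate assumptions on auxiliary regressions.

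The closest work concerns conditional independence in i.i.d. samples. Shah and Peters (2020) showed that a test with uniform level over all null densities has no power, by hiding a variable in the fine digits of the conditioning variable. Boeken et al. (2026) excluded pointwise consistent finite-precision tests. Sutherland (2026) excluded all pointwise consistent tests, even for continuous null densities and smooth alternatives. Sutherland also gave a test of pointwise level whose power tends to one when the dependence exceeds a preassigned threshold, and showed that the threshold cannot be sent to zero along a deterministic sequence. That guarantee omits a whole neighborhood of the null hypothesis.

We answer the second question positively by letting the data set the threshold. A certain tensor norm of the histogram stays bounded when the order is at most $k$, and diverges for a typical continuous kernel of order $k+1$, however weak the dependence on the last lag. We use the reciprocal of a root of this norm as the threshold. The rule involves no prior, and its exceptional set is small both in measure and in category.

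What makes a lag detectable is thus roughness, and the guarantee does not cover very smooth kernels. We prove that this limitation belongs to the problem and not to the rule, and we locate the boundary exactly. No rates of convergence are claimed.

Section 2 treats one order against the rest, and Section 3 all orders together. Section 4 contains the converse. Section 5 derives the critical smoothness and the applications. A lower bound used along the way is proved in the Appendix.

The setting is as follows. Let $\Sigma$ be a compact metric space and $\lambda$ a nonatomic Borel probability measure on $\Sigma$ with full support. Densities, integrals and $L^p$ norms refer to $\lambda$ and its powers. For $1\le p\le\infty$, let $\mathcal E_p$ be the set of laws $P$ of stationary ergodic $\Sigma$-valued processes $(X_t)_{t\in\mathbb Z}$ satisfying:

**A-1)** For some $M=M(P)<\infty$, the conditional law of $X_1$ given $(X_t)_{t\le0}$ has a.s. a density $g$ with $\|g\|_p\le M$.

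The *order* $o(P)\in\{0,1,\dots,\infty\}$ is the least $k$ such that $g$ can be chosen to depend on the last $k$ symbols only. Put $A_k=\{P:o(P)\le k\}$, and let $f_m$ be the density of $(X_1,\dots,X_m)$.

A *kernel of memory $k$* is a measurable $\kappa\ge0$ on $\Sigma^k\times\Sigma$ with $\int\kappa(z,y)\,dy=1$. It is *positive* if it is bounded away from zero. By Doeblin's theorem, a positive kernel generates a unique stationary law $P_\kappa$, which is ergodic.

The observer knows $\lambda$ and $p$, but not $M$. The problems are:

**P-1)** Decide from $X_1,\dots,X_n$ whether $P\in A_k$.

**P-2)** Determine $o(P)$ from $X_1,\dots,X_n$.

## 2 Classification in $A_k$ versus $A_k^c$

A *rule* is a sequence of measurable maps $\hat o_n:\Sigma^n\to\{0,1,\dots\}$. We use two notions of success.

(S.1) The rule is *$p$-safe* if $\limsup_n\hat o_n\le o(P)$ a.s., for every $P\in\mathcal E_p$.

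(S.2) The rule is *exact at $P$* if a.s. $\hat o_n=o(P)$ for all large $n$.

For $m\ge k+2$, write a point of $\Sigma^m$ as $(x,z,y)\in\Sigma^{m-k-1}\times\Sigma^k\times\Sigma$. A function is *$k$-split* if it has the form $\alpha(x,z)\beta(z,y)$, with $\alpha,\beta$ real and measurable.

**Definition** Let $W$ be the closed convex hull, in $L^1(\Sigma^m)$, of the $k$-split functions of $L^p$ norm at most one. Set
$$\|f\|_{k,p}=\inf\{t>0: f\in tW\}\in[0,\infty]. \tag{2.1}$$

The set $W$ is closed, convex and symmetric, and lies in the unit ball of $L^p$. So (2.1) is a norm, possibly infinite, and it is lower semicontinuous on $L^1$. It equals $\|f\|_p$ when $f$ is $k$-split. It is nonincreasing in $k$ and nondecreasing in $p$. For bounded $a=a(x,z)$,
$$\|af\|_{k,p}\le\|a\|_\infty\|f\|_{k,p}. \tag{2.2}$$
When $p=\infty$ we may take $|\alpha|,|\beta|\le1$ in the definition, by moving a function of $z$ from one factor to the other. In that case (2.1) is a version, uniform in $z$, of the tensor norm studied by Varopoulos (1967).

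Fix refining finite Borel partitions $\mathcal P_\ell$ of $\Sigma$ with mesh tending to zero, and ignore null cells. Let $\theta_\ell>0$ be the smallest measure of a cell. On any power of $\Sigma$, let $\Pi_\ell$ be conditional expectation with respect to the product partition. A *step function* is a function fixed by some $\Pi_\ell$.

**Lemma 1** $\|\Pi_\ell f\|_{k,p}\le\|f\|_{k,p}$.

**Proof** By convexity and continuity we may assume that $f$ is $k$-split and $\|f\|_p\le1$. For each cell $C$ of $\Sigma^k$, draw $\zeta_C$ from $\lambda^k$ conditioned on $C$. For $z\in C$, let $\Phi(x,z,y)$ be the average of $f(\cdot,\zeta_C,\cdot)$ over the cell containing $(x,y)$. Then $\Phi$ is a random $k$-split step function with mean $\Pi_\ell f$.

For $p<\infty$,
$$\mathbb E\|\Phi\|_p^p\le\sum_C\lambda^k(C)\,\mathbb E\|f(\cdot,\zeta_C,\cdot)\|_p^p\le1,$$
and for $p=\infty$ we have $\|\Phi\|_\infty\le1$ a.s. Indicators of cells are split, so (2.1) is a finite norm on the finite-dimensional range of $\Pi_\ell$. Jensen's inequality gives $\|\Pi_\ell f\|_{k,p}\le\mathbb E\|\Phi\|_p\le1$. □

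For a probability density $f$ on $\Sigma^m$, denote its marginals by the same letter and put, with $0/0=0$,
$$f^*(x,z,y)=\frac{f(x,z)f(z,y)}{f(z)},\qquad D_k(f)=\|f-f^*\|_1\le2 .$$
Thus $D_k(f)=0$ exactly when $x$ and $y$ are conditionally independent given $z$. By martingale convergence, $P\in A_k$ if and only if $D_k(f_m)=0$ for all $m\ge k+2$.

**Lemma 2** $D_k$ is $L^1$-continuous on probability densities, and $D_0$ is 3-Lipschitz.

**Proof** Let $v_i\to f$ in $L^1$. Every subsequence has a further subsequence along which the marginals converge a.e., so that $v_i^*\to f^*$ a.e. on $\{f(z)>0\}$. Both are probability densities, so $\|v_i^*-f^*\|_1=2\int(f^*-v_i^*)^+\to0$ by dominated convergence. For $k=0$ the map $f\mapsto f^*$ is 2-Lipschitz. □

Choose nondecreasing integer sequences $m_n,\ell_n\to\infty$ such that, for large $n$,
$$m_n\le\log n,\qquad \theta_{\ell_n}^{-m_n}\le n^{1/12}. \tag{2.3}$$
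For $m\le m_n$, let $\hat f_{n,m}$ be the histogram density, at level $\ell_n$, of the $N=n-m+1$ blocks $(X_{t+1},\dots,X_{t+m})$, $0\le t<N$. Let $\varphi_{t,m}$ be the conditional density of this block given $(X_s)_{s\le t}$, and put
$$\bar f_{n,m}=\frac1N\sum_{t=0}^{N-1}\varphi_{t,m}.$$
Comparing a histogram with averaged conditional densities is an idea of Györfi (1981). Part b) below is the additional fact we need.

**Theorem 1** Let $P\in\mathcal E_p$. Almost surely, for all large $n$ and all $m\le m_n$,
$$\hat f_{n,m}-\Pi_{\ell_n}\bar f_{n,m}=\sum_Ce_C1_C\qquad\text{with}\qquad\sum_C|e_C|\le n^{-1/6}, \tag{2.4}$$
where $C$ runs over the cells of $\Sigma^m$. Moreover, almost surely:

a) $\hat f_{n,m}\to f_m$ in $L^1$ for each $m$.

b) If $P\in A_k$, then $\|\hat f_{n,m}\|_{k,p}\le M^m+1$ for all large $n$ and all $k+2\le m\le m_n$.

**Proof** Fix $C$ and let
$$\xi_t=1_C(X_{t+1},\dots,X_{t+m})-\int_C\varphi_{t,m}.$$
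Along each residue class of $t$ modulo $m$, these are martingale differences bounded by one. Since $N\ge n/2$, Azuma's inequality gives
$$P\Big(\Big|\sum_{t<N}\xi_t\Big|>Nn^{-1/3}\Big)\le2m\exp\Big(-\frac{n^{1/3}}{4m^2}\Big).$$
By (2.3) there are at most $n^{1/12}$ cells, each of measure at least $n^{-1/12}$. The bounds are therefore summable over $C$, $m$ and $n$. By the Borel–Cantelli lemma, eventually all $|e_C|\le n^{-1/4}$, which gives (2.4).

a) The sequence $(\varphi_{t,m})_t$ is stationary and ergodic, with mean $f_m$. For fixed $\ell$, the ergodic theorem gives $\Pi_\ell\bar f_{n,m}\to\Pi_\ell f_m$ and
$$\limsup_n\|\bar f_{n,m}-\Pi_\ell\bar f_{n,m}\|_1\le\mathbb E\|\varphi_{0,m}-\Pi_\ell\varphi_{0,m}\|_1 .$$
The right side tends to zero with $\ell$. Hence $\bar f_{n,m}\to f_m$, and so $\Pi_{\ell_n}\bar f_{n,m}\to f_m$, in $L^1$. Now apply (2.4).

b) Choose $g$ to be a kernel $\kappa$ of memory $k$ with $\|\kappa(z,\cdot)\|_p\le M$ for all $z$. Then $\varphi_{t,m}$ is a product of $m$ values of $\kappa$. Integrating out the last variable first, we get $\|\varphi_{t,m}\|_p\le M^m$. Also
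$$\varphi_{t,m}(x,z,y)=\varphi_{t,m-1}(x,z)\,\kappa(z,y),$$
and the last factor does not depend on $t$. So $\bar f_{n,m}$ is $k$-split, with $L^p$ norm at most $M^m$. The claim follows from Lemma 1, (2.4) and $\|1_C\|_{k,p}\le1$. □

**Decision Rule** Put
$$\Delta_{n,k}=\sum_{m=k+2}^{m_n}2^{-m}D_k(\hat f_{n,m}),\qquad \Gamma_{n,k}=\max_{k+2\le m\le m_n}\|\hat f_{n,m}\|_{k,p}^{1/m}\quad(k\ge1),$$
and $\Gamma_{n,0}=\log n$. Empty sums and maxima are zero. At time $n$, decide $A_k$ if
$$\Delta_{n,k}\,\Gamma_{n,k}\le1, \tag{2.5}$$
and decide $A_k^c$ otherwise.

Criterion (2.5) is modeled on the classical separation of two disjoint $G_\delta$ sets (Kechris (1995), Section 22). Define $R_0=\mathcal E_p\setminus A_0$ and, for $k\ge1$,
$$R_k=\{P\in\mathcal E_p:\ \|f_m\|_{k,p}=\infty\text{ for some }m\ge k+2\}.$$
If $P\in A_k\cap\mathcal E_p$, then $f_m$ is $k$-split and belongs to $L^p$. So $R_k\cap A_k=\emptyset$. Together with the monotonicity of (2.1) in $k$, this gives $R_0\supset R_1\supset\cdots$.

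**Theorem 2** Let $P\in\mathcal E_p$ and $k\ge0$.

a) If $P\in A_k$, then a.s. the decision is $A_k$ for all large $n$.

b) If $P\in R_k$, then a.s. the decision is $A_k^c$ for all large $n$.

**Proof** By Theorem 1a), Lemma 2 and dominated convergence,
$$\Delta_{n,k}\to\sum_{m\ge k+2}2^{-m}D_k(f_m)\quad\text{a.s.}$$
The limit vanishes exactly when $P\in A_k$.

a) For $k\ge1$, Theorem 1b) gives $\Gamma_{n,k}\le M+1$ eventually, so the product in (2.5) tends to zero. For $k=0$, the density $\Pi_{\ell_n}\bar f_{n,m}$ is a product. Then (2.4) and Lemma 2 give $\Delta_{n,0}\le3n^{-1/6}$ eventually.

b) The limit of $\Delta_{n,k}$ is positive. Also $\Gamma_{n,k}\to\infty$: for $k\ge1$ this follows from Theorem 1a) and lower semicontinuity. □

The proof also applies to i.i.d. triples with a density $f\in L^p(\Sigma^3)$, on taking $m=3$ and $\bar f_{n,3}=f$. It gives a test of conditional independence that makes a.s. finitely many errors at every null density in $L^p$, and at every alternative in $L^p$ with $\|f\|_{1,p}=\infty$.

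## 3 Classification Among All Orders

From now on, *our rule* is
$$\hat o_n=\min\{k\ge0:\ \Delta_{n,k}\Gamma_{n,k}\le1\}.$$
We describe its exceptional set without reference to a prior.

**Definition** A *model of memory $r$* is a Banach space $B$, continuously embedded in $L^\infty(\Sigma^{r+1})$, whose elements satisfy $\int h\,dy=0$. Its kernels form the set
$$\mathcal M_B=\{1+h:\ h\in B,\ \operatorname{ess\,inf}(1+h)>0\},$$
which is open in $1+B$. A subset of $\mathcal M_B$ is *negligible* if it is contained in $1+B_0$, where $B_0$ is a proper linear subspace of $B$ of type $F_\sigma$.

A negligible set is meager. It also meets every line parallel to a vector $h\notin B_0$ in at most one point. It is therefore shy in the sense of Hunt, Sauer and Yorke (1992), the translation invariant substitute for Lebesgue measure zero.

For a model of memory $k+1$, the sets $\{h\in B:\|h\|_{k,p}\le j\}$ are closed, convex and symmetric. Their union is an $F_\sigma$ subspace, and Baire's theorem shows that
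$$\text{if }\|\cdot\|_{k,p}\text{ is finite on all of }B,\text{ then }\|h\|_{k,p}\le\mathrm{const}\,\|h\|_B. \tag{3.1}$$

**Theorem 3** Let $1<p\le\infty$.

a) Our rule is $p$-safe. It is exact at every $P\in\mathcal E_p$ of order 0 or 1, and at every $P\in R_{r-1}$ of finite order $r\ge2$. If $P\in\bigcap_kR_k$, then $\hat o_n\to\infty$ a.s.

b) Let $B$ be a model of memory $k+1\ge2$ containing some $h$ with $\|h\|_{k,p}=\infty$. Then, for all $q\in\mathcal M_B$ outside a negligible set, $o(P_q)=k+1$ and our rule is exact at $P_q$.

**Proof** Part a) follows from Theorem 2, since the sets $R_k$ decrease.

For b), let $B_0=\{h\in B:\|h\|_{k,p}<\infty\}$, which is a proper $F_\sigma$ subspace. If $q\in\mathcal M_B$ and $q-1\notin B_0$, then $\|q\|_{k,p}=\infty$. Under $P_q$ we have $f_{k+2}=f_{k+1}(x,z)\,q(x,z,y)$, with $f_{k+1}$ bounded away from zero. By (2.2), $\|f_{k+2}\|_{k,p}=\infty$. Thus $P_q\in R_k$, and a) applies. □

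**Corollary 1** Let $1<p\le\infty$. For every $r$, our rule is exact at all positive continuous kernels of memory $r$ outside a negligible set.

**Proof** Only $r=k+1\ge2$ needs an argument. The space $(\Sigma,\lambda)$ is isomorphic modulo null sets to the circle. So the Appendix provides a bounded $h$ with $\int h\,dy=0$ and $\|h\|_{k,p}=\infty$. Approximate $h$ in $L^1$ by uniformly bounded continuous functions, and subtract their means in $y$. By lower semicontinuity, the norms (2.1) of these functions are unbounded. By (3.1), some continuous function with mean zero in $y$ has infinite norm. Theorem 3b) now applies. □

Zeitouni and Kulkarni also asked for a decision on whether the source is Markov at all. Without an exceptional set this is impossible already for binary processes (Morvai and Weiss (2005b)). Under their criterion we have the following.

**Corollary 2** Let $1<p\le\infty$, and let $G$ be a prior concentrated on $\bigcap_kR_k$. There is a test which a.s. eventually declares "finite order" for every $P\in\mathcal E_p$ of finite order, and "infinite order" for $G$-almost every $P$.

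**Proof** Under $\bar P=\int P\,dG$ we have $\hat o_n\to\infty$ a.s. Choose $n_1<n_2<\cdots$ with $\bar P(\inf_{n\ge n_j}\hat o_n\le j)\le2^{-j}$. For $n_j\le n<n_{j+1}$, declare finite order if and only if $\hat o_n\le j$. Safety gives the first claim. The Borel–Cantelli lemma and Fubini's theorem give the second. □

For an example on the torus, scale the function $h$ of the Appendix so that $|h|\le1$, and let
$$g(y)=1+\sum_{j\ge0}2^{-j-2}h(X_{-j},y).$$
By continuity there is a stationary process with this conditional density, and its ergodic components have the same property. Given the last $k+1$ symbols $(x,z)$, the conditional density is the sum of $2^{-k-2}h(x,y)$, a bounded function of $(z,y)$, and a term $\int a(u,x,z)h(u,y)\,du$. Here $a$ is bounded, because $1/2\le g\le3/2$. Only the first summand has infinite norm, so the process lies in every $R_k$.

## 4 Necessary Conditions for Classification

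Fix $k\ge1$. Let $\mathcal K$ be the set of positive continuous kernels of memory $k$, with the uniform topology. For $v$ on $\Sigma^k\times\Sigma$, write
$$|v|_p=\operatorname*{ess\,sup}_z\|v(z,\cdot)\|_p .$$
Expectation under $P_q$ is denoted by $\mathbb E_q$. In this section $x$ is a single symbol.

**Lemma 3** Let $q_i,q$ be kernels of memory $r\ge1$, all bounded below by $c>0$. If $q_i\to q$ in measure, then each finite-dimensional marginal of $P_{q_i}$ converges in total variation to that of $P_q$.

**Proof** Start the chains from $\lambda^r$ and run them for $J+n$ steps. The path densities converge in measure, hence in $L^1$ by Scheffé's lemma. By Doeblin's theorem, the law of the last $n$ symbols is within $(1-c^r)^{\lfloor J/r\rfloor}$ of the stationary law, uniformly in $i$. Let $i\to\infty$ and then $J\to\infty$. □

**Definition** Let $\kappa\in\mathcal K$ and $\delta>0$. A *$\delta$-mixture at $\kappa$* is a finite sum
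$$q(x,z,y)=\sum_uw_u\,a_u(x,z)\,b_u(z,y), \tag{4.1}$$
where $(w_u)$ is a probability vector, $a_u$ and $b_u$ are nonnegative step functions, $\sum_uw_ua_u=1$, each $b_u$ is a kernel, and
$$|a_u-1|\le\delta,\qquad b_u\ge\kappa-\delta,\qquad|b_u-\kappa|_p\le\delta. \tag{4.2}$$
Let $H_p(\kappa,\delta)$ be the set of kernels of memory $k+1$ that are limits in measure of such mixtures. Note that $H_\infty(\kappa,\delta)\subset H_p(\kappa,\delta)$.

The next proof uses a category argument, as in Dembo and Peres (1994), and the device of hiding a variable in fine digits, as in Shah and Peters (2020) and Sutherland (2026). Here the hidden variable must be written and read by one stationary kernel, and we must keep track of which kernels can be imitated.

**Theorem 4** Let $1\le p\le\infty$, and let $\psi_n:\Sigma^n\to[0,1]$ be measurable. Suppose that $\int\psi_n\,dP\to0$ for every $P\in A_k\cap\mathcal E_p$. If $p=\infty$, it suffices to assume this for $P_\kappa$ with $\kappa$ in a nonmeager subset of $\mathcal K$. Then for every $\epsilon>0$ there are a nonempty open set $O\subset\mathcal K$, a number $\delta>0$ and an integer $n_0$ such that
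$$\mathbb E_q\psi_n\le\epsilon\qquad\text{for all }n\ge n_0,\ \kappa\in O,\ q\in H_p(\kappa,\delta).$$

**Proof** a) If $p=\infty$, let $Y=\mathcal K$. If $p<\infty$, let $Y$ be the closure of $\{\kappa\in\mathcal K:\kappa\ge1/2\}$ in the norm $|\cdot|_p$. In the latter case $Y$ is complete, and its members generate laws in $A_k\cap\mathcal E_p$.

By Lemma 3, the sets $\{\kappa\in Y:\mathbb E_\kappa\psi_n\le\epsilon\text{ for all }n\ge j\}$ are closed. Their union is nonmeager, so one of them has interior. We obtain $n_0$, $\kappa_0\in\mathcal K$, $0<c<\min\kappa_0$ and $\eta>0$ such that, for $\kappa\in\mathcal K$,
$$\kappa\ge c,\quad|\kappa-\kappa_0|_p<\eta\quad\Longrightarrow\quad\mathbb E_\kappa\psi_n\le\epsilon\ \text{ for all }n\ge n_0. \tag{4.3}$$
(For $p<\infty$, take $c=1/2$ and move the center of the ball slightly towards the constant kernel.)

b) We extend (4.3) to all bounded measurable kernels $\kappa$ of memory $k$. Take a finite partition of unity $(\chi_j)$ by nonzero continuous functions whose supports have diameter at most $1/i$. Let $S_i$ act in each variable by
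$$v\mapsto\sum_j\chi_j\,\frac{\int\chi_jv}{\int\chi_j}.$$
This is a symmetric Markov operator. It maps kernels bounded below by $c$ to continuous kernels bounded below by $c$, and it does not increase $|\cdot|_p$. Also $S_i\kappa_0\to\kappa_0$ uniformly, and $S_i\kappa\to\kappa$ in $L^1$. So if $\kappa$ satisfies the left side of (4.3), then so does $S_i\kappa$ for large $i$. Lemma 3 gives the extension.

c) Choose $0<\delta<1/2$ such that
$$(1-2\delta)(\min\kappa_0-2\delta)\ge c,\qquad2\delta\,(1+2\delta+|\kappa_0|_p)<\eta.$$
Let $O=\{\kappa\in\mathcal K:\|\kappa-\kappa_0\|_\infty<\delta\}$. A $\delta$-mixture $q$ at a point of $O$ is a $2\delta$-mixture at $\kappa_0$.

Write $q$ as in (4.1), and let $\ell$ be so large that all $a_u,b_u$ are fixed by $\Pi_\ell$. Since $\lambda$ is nonatomic, there is a measurable labeling $u_\ell$ of $\Sigma$ with
$$\lambda(C\cap\{u_\ell=u\})=w_u\lambda(C)\qquad\text{for all }C\in\mathcal P_\ell\text{ and all }u.$$
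Both $a_u$ and $b_u$ are functions of $k+1$ consecutive symbols. For $z=(z_1,\dots,z_k)$ we may therefore define
$$\kappa_\ell(z,y)=b_{u_\ell(z_k)}(z,y)\;a_{u_\ell(y)}(z,y). \tag{4.4}$$
Integrating over $y$ cell by cell and using $\sum_uw_ua_u=1$, we see that $\kappa_\ell$ is a kernel of memory $k$. By the choice of $\delta$, it satisfies the left side of (4.3).

d) We claim that the sequence of $\mathcal P_\ell$-cells has the same law under $P_{\kappa_\ell}$ as under $P_q$. Let $C_t$ be the cell and $U_t$ the label of $X_t$, and write $C_s^t=(C_s,\dots,C_t)$. By (4.4),
$$P_{\kappa_\ell}(C_{t+1}=C,\,U_{t+1}=u\mid X_s,\,s\le t)=\lambda(C)\,b_{U_t}(C_{t-k+1}^t,C)\;w_u\,a_u(C_{t-k+1}^t,C).$$
Apply this at time $t-1$. Given $(X_s)_{s<t}$ and $C_t$, the label $U_t$ has law $w_ua_u(C_{t-k}^t)$. This law depends on cells only, so it is also the law of $U_t$ given $(C_s)_{s\le t}$. Hence
$$P_{\kappa_\ell}(C_{t+1}=C\mid C_s,\,s\le t)=\lambda(C)\sum_uw_u\,a_u(C_{t-k}^t)\,b_u(C_{t-k+1}^t,C)=\lambda(C)\,q(C_{t-k}^t,C).$$
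Under both laws the cells thus form a stationary finite-state chain with the same positive transition probabilities. This proves the claim.

e) Fix $n\ge n_0$, and let $f^{(\ell)}$ and $f$ be the $n$-dimensional densities of $P_{\kappa_\ell}$ and $P_q$. They are bounded by a constant $L$ independent of $\ell$. By d), $\Pi_\ell f^{(\ell)}=\Pi_\ell f$. Therefore
$$|\mathbb E_{\kappa_\ell}\psi_n-\mathbb E_q\psi_n|=\Big|\int(\psi_n-\Pi_\ell\psi_n)(f^{(\ell)}-f)\Big|\le L\,\|\psi_n-\Pi_\ell\psi_n\|_1\to0.$$
So $\mathbb E_q\psi_n\le\epsilon$. All the mixtures in question are bounded below by $c$, and Lemma 3 extends the inequality to their limits. □

Part e) shows in particular that $P_{\kappa_\ell}\to P_q$ weakly. Since $q$ may depend on $x$, the set $A_k$ is not weakly closed.

**Lemma 4** For every $\kappa\in\mathcal K$ and $\delta>0$ there is $t>0$ such that $\kappa+h\in H_\infty(\kappa,\delta)$ whenever $\int h\,dy=0$ and $\|h\|_{k,\infty}\le t^2$.

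**Proof** We may assume $\delta<\min\kappa$. Let $t=\delta/4$. The function $h$ is an $L^1$ limit of sums $t^2\sum_uw_u\alpha_u\beta_u$, where $(w_u)$ is a probability vector and $|\alpha_u|,|\beta_u|\le1$. By approximation, we may take the factors to be step functions. Subtracting from $\beta_u$ its mean in $y$ does not change the limit, so we may assume instead that $\int\beta_u\,dy=0$ and $|\beta_u|\le2$.

Give weight $w_u/2$ to each of the two pairs
$$a_{u,\pm}=1\pm t\alpha_u,\qquad b_{u,\pm}=\Pi_\ell\kappa\pm t\beta_u .$$
For large $\ell$ they satisfy (4.2) with $p=\infty$. Their mixture is $\Pi_\ell\kappa+t^2\sum_uw_u\alpha_u\beta_u$, and such functions approximate $\kappa+h$. □

Take for $h$ a small continuous product $\alpha(x)\beta(y)$, with $\alpha$ nonconstant and $\beta\ne0$ of mean zero. Theorem 4 and Lemma 4 then answer the first question of the Introduction: no rule is consistent, even in probability, for all positive continuous kernels of memory $k+1$.

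They also show that for $p=\infty$ our rule succeeds in every sufficiently rich model in which any safe rule does.

**Theorem 5** Let $B$ be a model of memory $k+1\ge2$ such that $\mathcal K\cap\mathcal M_B$ is uniformly dense in $\mathcal K$. The following are equivalent.

(i) Some $h\in B$ has $\|h\|_{k,\infty}=\infty$.

(ii) For all $q\in\mathcal M_B$ outside a negligible set, $o(P_q)=k+1$ and our $\infty$-safe rule is exact at $P_q$.

(iii) There are measurable tests $\psi_n:\Sigma^n\to[0,1]$ with $\mathbb E_\kappa\psi_n\to0$ on a nonmeager subset of $\mathcal K$, and $\mathbb E_q\psi_n\to1$ on a dense subset of $\mathcal M_B$.

**Proof** Theorem 3 shows that (i) implies (ii). Taking $\psi_n=1\{\hat o_n>k\}$ shows that (ii) implies (iii).

Suppose that (iii) holds and (i) fails. Apply Theorem 4 with $\epsilon=1/2$, and pick $\kappa\in O\cap\mathcal M_B$. By (3.1) and Lemma 4, $H_\infty(\kappa,\delta)$ contains a $B$-ball around $\kappa$. On this ball $\limsup_n\mathbb E_q\psi_n\le1/2$, which contradicts (iii). □

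## 5 Applications to Smoothness Classes and Autoregression

Let now $\Sigma=\mathbb T^d$ with Lebesgue measure, and write $e_\xi(y)=e^{2\pi i\xi\cdot y}$. For $s>0$, let $\mathcal C^s=B^s_{\infty,\infty}$ be the Hölder–Zygmund space, which is the usual Hölder space when $s$ is not an integer. Put
$$B_s=\Big\{h\in\mathcal C^s(\Sigma^{k+2}):\int h\,dy=0\Big\},\qquad s_p=d\,\min\Big(\frac12,\,1-\frac1p\Big).$$

We use the following standard facts. For the first two see Stein (1970) and Schmeisser and Triebel (1987), and for the third see Pisier (2012).

1. If $0<\sigma<s$, then $\mathcal C^s(\mathbb T^d)$ embeds in the Sobolev space $H^\sigma$, and $(I-\Delta)^{\sigma/2}$ maps it boundedly into $C(\mathbb T^d)$. If $\sigma>d/2$, point evaluations are uniformly bounded on $H^\sigma$.
2. For $\sigma>0$, the operator $(I-\Delta)^{-\sigma/2}$ is convolution with a probability density $J_\sigma$. This density belongs to $L^p$ when $\sigma>d(1-1/p)$.
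3. (Grothendieck's inequality.) There is an absolute constant $K_G$ with the following property. Every finite matrix $(\langle v_i,v'_j\rangle)$, formed from vectors in the unit ball of a real Hilbert space, is $K_G$ times a convex combination of matrices $(\alpha_i\beta_j)$ with $\alpha_i,\beta_j=\pm1$.

**Theorem 6** Let $k\ge1$, $1\le p\le\infty$ and $s>0$.

a) If $s\le s_p$, our $p$-safe rule is exact outside a negligible subset of $\mathcal M_{B_s}$.

b) Let $s>s_p$. For every $p$-safe rule and every $\epsilon>0$ there are an integer $n_0$ and a ball in $\mathcal M_{B_s}$, centered at a trigonometric polynomial, on which
$$P_q(\hat o_n>k)\le\epsilon\qquad\text{for all }n\ge n_0 .$$
The kernels of order exactly $k+1$ form a dense open subset of this ball. In particular, no $p$-safe rule is exact on a dense subset of $\mathcal M_{B_s}$.

**Proof** a) Here $p>1$. The Appendix gives $h\in B_{s_p}\subset B_s$ with $\|h\|_{k,p}=\infty$, and Theorem 3 applies.

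b) Apply Theorem 4 to $\psi_n=1\{\hat o_n>k\}$. Using Fejér means, choose a trigonometric polynomial $\kappa\in O$. We may assume $\delta<\min\kappa$. A positive kernel of memory $k+1$ has order $k+1$ exactly when it depends on $x$, which is an open and dense condition. So it suffices to show that $\kappa+h\in H_p(\kappa,\delta)$ for all $h\in B_s$ of small norm. At least one of the following two cases applies.

*Case $s>d/2$.* Fix $d/2<\sigma<s$, and let $\rho_y\in H^\sigma$ represent evaluation at $y$. Then
$$h(x,z,y)=\langle h(x,z,\cdot),\rho_y\rangle_{H^\sigma},$$
where $\|h(x,z,\cdot)\|_{H^\sigma}\le\mathrm{const}\,\|h\|_{\mathcal C^s}$ and $\|\rho_y\|_{H^\sigma}\le\mathrm{const}$.

Choose one point in each cell of $\mathcal P_\ell$, and let $h_\ell$ be the step function obtained by sampling $h$ at these points. Apply Grothendieck's inequality separately for each cell of the variable $z$, and draw the resulting sign matrices independently. This represents $h_\ell$ as $\mathrm{const}\,\|h\|_{\mathcal C^s}$ times the mean of a random $k$-split function with values $\pm1$. The constant does not depend on $\ell$. Letting $\ell\to\infty$ gives
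$$\|h\|_{k,\infty}\le\mathrm{const}\,\|h\|_{\mathcal C^s},$$
and Lemma 4 applies.

*Case $s>d(1-1/p)$.* Fix $d(1-1/p)<\sigma<s$, and let $\tilde h=(I-\Delta_y)^{\sigma/2}h$. Then $\tilde h$ has mean zero in its last variable, and $\|\tilde h\|_\infty\le\mathrm{const}\,\|h\|_{\mathcal C^s}$. Put $t=\delta/(2\|J_\sigma\|_p+2)$, and suppose $h$ is so small that $\|\tilde h\|_\infty\le t\delta$. For $u\in\mathbb T^d$ set
$$a(u;x,z)=1+\tilde h(x,z,u)/t,\qquad b(u;z,y)=\kappa(z,y)+t\,\big(J_\sigma(y-u)-1\big).$$
Then $\int a\,du=1$, $\int b\,dy=1$ and $\int ab\,du=\kappa+h$.

Apply $\Pi_\ell$ to $a$ and to $b$ in all variables, including $u$. Use the cells of $u$ as labels, with their measures as weights. For large $\ell$, (4.2) holds, so $\int(\Pi_\ell a)(\Pi_\ell b)\,du$ is a $\delta$-mixture at $\kappa$. These mixtures converge to $\kappa+h$ in $L^1$, because $\Pi_\ell a\to a$ boundedly and a.e., and $\Pi_\ell b\to b$ in $L^1$. □

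Since $s_1=0$, part b) shows that the mere existence of conditional densities is not enough for any $s>0$. For $p\ge2$ the critical smoothness is $d/2$, so the range in which the order can be determined grows with the dimension. The exponent $d/2$ is familiar from criteria for an integral operator to be of trace class; see Stinespring (1958).

We next return to the original criterion of Zeitouni and Kulkarni, with a prior. For $s>0$, let $V$ be the real centered stationary Gaussian field on $\Sigma^{k+2}$ with spectral weight
$$(1+|\xi|)^{-2s-(k+2)d}$$
at frequencies whose $y$-component is nonzero, and weight zero at the others. For $0<\sigma<s$, this field is a Gaussian random element of $B_\sigma$, and its support contains all trigonometric polynomials in $B_\sigma$. Let $G_s$ be the law of $1+V$ conditioned on being positive.

**Corollary 3** Let $k\ge1$ and $2\le p\le\infty$. A $p$-safe rule that is exact at $G_s$-almost every kernel exists if and only if $s\le d/2$. In that case our rule has this property.

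**Proof** If $s>d/2$, apply Theorem 6b) with a smoothness $\sigma\in(d/2,s)$. The resulting ball has positive $G_s$-measure, and $G_s$-almost every kernel has order $k+1$.

Let $s\le d/2$. By the proof of Theorem 3, it suffices to show that $\|V\|_{k,2}=\infty$ a.s. Let $\|\cdot\|_{\rm tr}$ be the trace norm of an integral operator on $L^2(\mathbb T^d)$. Then
$$\int\|f(\cdot,z,\cdot)\|_{\rm tr}\,dz\le\|f\|_{k,2}. \tag{5.1}$$
Indeed, (5.1) holds for split functions, whose slices have rank at most one. Its left side is convex, and it is lower semicontinuous on $L^1$ by Fatou's lemma.

Fix $z$, and let $\Lambda_j=\{2^j,\dots,2^{j+1}-1\}^d$ and $N_j=2^{jd}$. The Fourier coefficients of $V(\cdot,z,\cdot)$ on $\Lambda_j\times\Lambda_j$ form an $N_j\times N_j$ matrix $Z_j$. Its entries are independent centered complex Gaussians, with standard deviations comparable to $\tau_j=2^{-j(s+d)}$. By standard Gaussian estimates (Vershynin (2018), Sections 3.1 and 4.4),
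$$\|Z_j\|_{\rm HS}^2\ge cN_j^2\tau_j^2,\qquad\|Z_j\|_{\rm op}\le c^{-1}N_j^{1/2}\tau_j,$$
except with probability exponentially small in $N_j$. Hence a.s., for large $j$,
$$\|Z_j\|_{\rm tr}\ge\frac{\|Z_j\|_{\rm HS}^2}{\|Z_j\|_{\rm op}}\ge c^2\,2^{j(d/2-s)}\ge c^2 .$$
The blocks occupy disjoint rows and disjoint columns, so $\|V(\cdot,z,\cdot)\|_{\rm tr}\ge\sum_j\|Z_j\|_{\rm tr}=\infty$ a.s. Fubini's theorem and (5.1) complete the proof. □

We end with a family in which there is no exceptional set. On the circle, consider the autoregression
$$X_{t+1}=F(X_{t-k},\dots,X_t)+\varepsilon_{t+1}\pmod1 .$$
Here $k\ge1$, and $F:\mathbb T^{k+1}\to\mathbb T$ is continuous and is not a function of its last $k$ arguments alone. The innovations are i.i.d., with a density $\nu$ bounded above and away from zero. The kernel is $q=\nu(y-F(x,z))$. The following argument adapts the identification, in Varopoulos (1967), of the Wiener algebra inside a tensor algebra.

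**Corollary 4** In this setting, $\|q\|_{k,\infty}<\infty$ if and only if $\sum_j|\hat\nu(j)|<\infty$. In particular, if $\nu$ is not a.e. equal to a continuous function, our $\infty$-safe rule is exact for every such $F$.

**Proof** If the series converges, the expansion $q=\sum_j\hat\nu(j)e_j(y)e_{-j}(F(x,z))$ shows that the norm is finite.

Conversely, let $q\in tW$. For a.e. $z$, the slice $q(\cdot,z,\cdot)/t$ lies in the closed convex hull of the products $\alpha(x)\beta(y)$ with $|\alpha|,|\beta|\le1$. The function $F(\cdot,z)$ is nonconstant for $z$ in a nonempty open set. So we can fix such a $z$ for which the range of $F(\cdot,z)$ contains an arc $I$.

For finite $\Theta\subset\mathbb T$, let $\gamma(\Theta)$ be the norm of the function $(\theta,y)\mapsto\nu(y-\theta)$ on $\Theta\times\mathbb T$, defined as in (2.1) from products bounded by one. If $\Theta\subset I$, choose $x_\theta$ with $F(x_\theta,z)=\theta$, and average the slice over shrinking intervals around $x_\theta$. Translation is continuous in $L^1$, so $\gamma(\Theta)\le t$. Now $\gamma$ is translation invariant and subadditive under disjoint unions, and finitely many translates of $I$ cover the circle. Hence $\gamma$ is bounded.

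Take $\Theta=\{0,1/L,\dots,(L-1)/L\}$. Let $T=\sum_{|j|<L/2}c_je_{-j}$, where $|c_j|=1$ and $c_j\hat\nu(j)=|\hat\nu(j)|$. By the Cauchy–Schwarz and Bessel inequalities, the functional
$$f\mapsto\frac1L\sum_{\theta\in\Theta}\int T(y-\theta)f(\theta,y)\,dy$$
has modulus at most one on products bounded by one. Evaluating it at $\nu(y-\theta)$ gives $\sum_{|j|<L/2}|\hat\nu(j)|\le\gamma(\Theta)$. Letting $L\to\infty$ shows that the series converges.

The last assertion follows as in the proof of Theorem 3. □

## Appendix

We construct the function used in Sections 3 and 5. It attains the critical smoothness.

**Lemma** Let $1<p\le\infty$. There is a real function $h(x,y)\in\mathcal C^{s_p}(\mathbb T^{2d})$ with $\int h\,dy=0$ such that $\|h\|_{k,p}=\infty$ for every $k\ge0$, when $h$ is regarded as a function of $(x,z,y)\in(\mathbb T^d)^{k+2}$.

**Proof** The norm is nondecreasing in $p$, and $s_p=s_2$ for $p\ge2$. So we may assume $p\le2$. Put $\tau=1-1/p$, so that $s_p=d\tau$.

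The Rudin–Shapiro polynomials (Rudin (1959)) have $2^j$ consecutive coefficients $\pm1$ and supremum norm at most $2^{(j+1)/2}$. Let $\Lambda_j=\{2^j,\dots,2^{j+1}-1\}^d$ and $N_j=2^{jd}$. Taking products and shifting frequencies, we obtain
$$Q_j=N_j^{-1/2}\sum_{\xi\in\Lambda_j}\pm e_\xi,\qquad\|Q_j\|_\infty\le2^{d/2},\qquad\|Q_j\|_2=1 .$$
Define
$$h(x,y)=\sum_{j\ge1}N_j^{-\tau}\operatorname{Re}Q_j(x-y),\qquad T_J(x,y)=\sum_{j=1}^JN_j^{\tau}\operatorname{Re}Q_j(x-y).$$
The $j$-th term of $h$ has size $O(2^{-jd\tau})$ and frequencies of order $2^j$. So $h\in\mathcal C^{d\tau}$, and clearly $\int h\,dy=0$. By orthogonality,
$$\int T_Jh=J/2 . \tag{A.1}$$

Let $I_j(\alpha,\beta)=\iint Q_j(x-y)\alpha(x)\beta(y)\,dx\,dy$. This form has norm at most $2^{d/2}$ on $L^1\times L^1$. By Parseval's identity, it has norm at most $N_j^{-1/2}$ on $L^2\times L^2$. The Riesz–Thorin theorem gives
$$|I_j(\alpha,\beta)|\le2^{d/2}N_j^{-\tau}\|\alpha\|_p\|\beta\|_p .$$

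Let $L_j$ be the Fourier projection onto $\Lambda_j\cup(-\Lambda_j)$. Then $I_j(\alpha,\beta)=I_j(L_j\alpha,L_j\beta)$. For $1<p\le2$, Minkowski's inequality and the Littlewood–Paley theorem give
$$\Big(\sum_j\|L_j\alpha\|_p^2\Big)^{1/2}\le\Big\|\Big(\sum_j|L_j\alpha|^2\Big)^{1/2}\Big\|_p\le\mathrm{const}\,\|\alpha\|_p .$$
By the Cauchy–Schwarz inequality, for real $\alpha,\beta$,
$$\Big|\iint T_J\,\alpha\beta\Big|\le2^{d/2}\sum_j\|L_j\alpha\|_p\|L_j\beta\|_p\le c_{p,d}\,\|\alpha\|_p\|\beta\|_p ,$$
where $c_{p,d}$ does not depend on $J$.

If $f$ is $k$-split and $\|f\|_p\le1$, apply this bound for each $z$ to get
$$\Big|\int T_Jf\Big|\le c_{p,d}\int\|f(\cdot,z,\cdot)\|_p\,dz\le c_{p,d}.$$
Since $T_J$ is bounded, $|\int T_Jf|\le c_{p,d}$ for all $f\in W$. By (A.1), $\|h\|_{k,p}\ge J/(2c_{p,d})$ for every $J$. □
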